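# How Representative Is Uniform Selection in Log-Concave Populations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ebadian, Kehne, Micha, Procaccia and Shah evaluate a panel of size $k$ by the average distance from an individual to her $q$-th closest panelist. They prove that for $q\le k/2$, no perfectly fair lottery approximates the optimal panel in the worst case. We determine, up to absolute constants, the performance of uniform selection in this regime on every log-concave population, in every dimension and for every norm. Its expected cost is comparable to the optimal cost plus one explicit term, which measures the tails of the population along a single axis. Every perfectly fair lottery must pay this term. Consequently, the representation of uniform selection on these populations is always $\Omega(1/\log(k/q))$, which is tight, and it is constant unless the population is close to a line. Moreover, no perfectly fair lottery improves any individual's expected cost by more than a factor of 40. The characterization extends to heavy-tailed convex measures of index $\alpha>2$, with constants depending only on $\alpha$, and fails at $\alpha=2$. The main tool is a dimension-free Rogers–Shephard inequality for packing numbers.

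## 1 Introduction

The simplest way to fill a citizens' assembly is to draw names uniformly at random. This procedure gives everyone the same chance to serve and needs no information about anyone. Its advocates also expect the resulting panel to resemble the population.

Ebadian et al. [1] turned this expectation into a mathematical question. Individuals lie in a metric space, each pays her distance to the $q$-th closest of the $k$ panelists, and the *representation* of a lottery is the optimal social cost divided by the lottery's expected social cost. They show that uniform selection has constant representation when $k/2<q\le k-\Omega(k)$. For $q\le k/2$, every perfectly fair lottery has worst-case representation zero.

The second regime includes the modest wish to have a few similar people on the panel. The impossibility there comes from tiny, isolated groups, and in the experiments of [1] uniform selection does well. We therefore ask: *for $q\le k/2$, which populations does uniform selection represent, and what causes the loss when it falls short?*

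**Our approach.** We study populations distributed in a finite-dimensional normed space. The norm is arbitrary, so features may be weighted and combined in many ways, and the lottery does not know it. We impose the kind of shape condition that Caplin and Nalebuff [2] used to obtain positive results in spatial voting. Our principal case is a *log-concave* density. Examples include all nondegenerate Gaussians, uniform distributions on convex bodies, and products of exponential or logistic distributions.

We also allow densities $V^{-(d+\alpha)}$ on $\mathbb R^d$ with $V$ convex, which we call *$\alpha$-convex*. These include the Student distributions with $\alpha$ degrees of freedom. Log-concavity is the case $\alpha=\infty$. We assume no symmetry, no independence, and no relation between $d$ and $k$.

**Our results.** Let $q\le k/2$ and $p=q/k$. Project the population onto an axis, discard a $p/2$ fraction at each end, and let $W_p$ be the largest remaining range over all axes. Our main result, Theorem 2, states that for every $\alpha$-convex population with $\alpha>2$,

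$$
\text{cost of uniform selection}\;\asymp\;\text{cost of the best perfectly fair lottery}\;\asymp\;\mathrm{OPT}+pW_p .
$$

Here OPT is the cost of the best panel with no fairness constraint, and the constants depend only on $\alpha$. Thus any loss beyond a constant factor can be traced to a one-dimensional marginal.

For log-concave populations, this yields representation at least

$$
\frac{c}{\ln\big(2\min\{k/q,\kappa\}\big)},
$$

where $c>0$ is absolute and $\kappa$ is the mean distance to the best point divided by the mean distance to the best line (Theorem 3). In the Euclidean case, for example, representation is bounded below by an absolute constant whenever the first principal component explains at most 99% of the variance. This holds for all $d$, $k$ and $q\le k/2$. The logarithm is necessary in both parameters, and the main formula is false for $\alpha=2$ (Theorem 4).

The comparison with other fair lotteries holds person by person. For $\alpha\ge2$, no perfectly fair lottery lowers anyone's expected cost by more than a factor of 40 (Theorem 1). Finally, for $\alpha>2$ we give guarantees for finite populations of at least $8k$ independent draws (Theorem 5), and for mixtures of sufficiently large $\alpha$-convex groups, with an exponentially small additive error (Theorem 6).

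**Related work.** The $q$-cost was introduced by Caragiannis, Shah and Voudouris [3]. Work following [1] has mostly changed the objective. Ebadian and Micha [4] study the core, while Caragiannis, Micha and Peters [5] and Brustle et al. [6] study the decisions made by a random panel. We keep the objective of [1], its benchmark and perfect fairness. We know of no earlier dimension-free guarantee for this combination that covers all log-concave populations when $q\le k/2$.

For $q=1$, our question compares random and optimal quantizers. The classical theory treats a fixed distribution in fixed dimension as $k\to\infty$ [7, 8]. Random quantizers have also been studied for Gaussian measures on Banach spaces [9] and for spherically symmetric distributions [10]. The closest nonasymptotic work we know is by Boedihardjo [11]. In any metric space, he determines the empirical 1-Wasserstein error up to polylogarithmic factors and bounds it by sums of optimal quantization errors over smaller panel sizes. That error bounds our cost from above but can be much larger. For a uniform interval, the two have orders $k^{-1/2}$ and $k^{-1}$. Our formula concerns the nearest-neighbor cost itself, uses the optimum at the same $k$, and loses only a constant.

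We use Borell's theory of convex measures [12] and the dilation inequality of Lovász–Simonovits [13] and Guédon [14]. Theorem 1 is a short consequence of that inequality. The radius $\rho_p$ below is the neighborhood radius of Jung, Kannan and Lutz [15]. Lemma 4 adapts the fiber-counting idea of Rogers and Shephard [16], whose volume inequality loses a factor exponential in $d$. Dyadic shells and the comparison of local with global packings are standard techniques.

## 2 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and let $B(x,s)$ be the closed ball of radius $s$ about $x$. A *population* is a probability measure $\mu$ with a density, and $X$ denotes a draw from it. A *panel* $P$ is a list of $k$ points, with repetition allowed. The *$q$-cost* $c_q(x,P)$ is the $q$-th smallest distance from $x$ to a member of $P$. Set

$$
\mathrm{SC}_q(P)=\int c_q(x,P)\,d\mu(x),\qquad \mathrm{OPT}=\inf_P \mathrm{SC}_q(P).
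$$

**Throughout, $1\le q\le k/2$ and $p=q/k$.**

**Fairness and representation.** A lottery $\mathcal A$ over panels is *perfectly fair* if the expected number of panelists in each Borel set $S$ is $k\mu(S)$. *Uniform selection* $\mathcal U_k$ takes $k$ independent draws from $\mu$. We write

$$
\mathrm{cost}(\mathcal A)=\mathbb E_{P\sim\mathcal A}[\mathrm{SC}_q(P)],\qquad \mathsf{repr}_q(\mathcal A;\mu)=\mathrm{OPT}/\mathrm{cost}(\mathcal A).
$$

**Convex populations.** For $2\le\alpha<\infty$, call $\mu$ *$\alpha$-convex* if it has density $V^{-(d+\alpha)}$ with $V:\mathbb R^d\to(0,\infty]$ convex. Call it *$\infty$-convex*, or log-concave, if it has density $e^{-V}$ with $V:\mathbb R^d\to(-\infty,\infty]$ convex. These are Borell's $(-1/\alpha)$-concave measures.

Unless stated otherwise, $\mu$ is $\alpha$-convex with $\alpha\in[2,\infty]$. The notation $\lesssim$, $\gtrsim$ and $\asymp$ hides positive constants that depend only on $\alpha$. Define

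$$
L(z)=\begin{cases}\alpha(z^{1/\alpha}-1)&\alpha<\infty,\\ \ln z&\alpha=\infty,\end{cases}
\qquad h(u)=L\Big(\frac1{1-u}\Big),\qquad h(1)=\infty .
$$

The function $h$ is increasing and convex, and $u\le h(u)\le u/(1-u)$. We use two published results.

**Fact 1** (Borell [12]). *An $\alpha$-convex measure is $\beta$-convex for $2\le\beta\le\alpha$, and its images under surjective affine maps are $\alpha$-convex. For compact sets $E,F$ and $t\in[0,1]$, it satisfies $\mu((1-t)E+tF)\ge\min\{\mu(E),\mu(F)\}$.*

**Fact 2** ([13, 14]; see [17, (2) and (3)]). *For every convex body $K=-K$, point $z$ and $t\ge1$,*

$$
h\big(\mu(z+tK)\big)\ge\tfrac{t+1}{2}\,h\big(\mu(z+K)\big).
$$

Put $\beta=\min\{\alpha,3\}$. If $\mu(z+K)\ge1-\varepsilon$ with $0<\varepsilon\le1/2$, then

$$
1-\mu(z+tK)\lesssim\varepsilon\,t^{-\beta}\qquad(t\ge1).\tag{1}
$$

Indeed, if the left side is $\tau>0$, Fact 2 with parameter $\beta$ gives $\tau^{-1/\beta}\ge\frac t2(\varepsilon^{-1/\beta}-1)\ge\frac t2(1-2^{-1/\beta})\varepsilon^{-1/\beta}$.

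**Radii and ranges.** For $u\in(0,1)$, let

$$
\rho_u(x)=\min\{s:\mu(B(x,s))\ge u\}.
$$

This function is positive and 1-Lipschitz, and it tends to infinity with $\|x\|$. Spheres have measure zero, so $\mu(B(x,\rho_u(x)))=u$. Let $r>0$ be a median of $\rho_p(X)$, so that both $\{\rho_p\le r\}$ and $\{\rho_p\ge r\}$ have measure at least $1/2$.

An *axis* is a linear functional $\ell$ of dual norm one. With $G_\ell$ the quantile function of $\ell(X)$, define

$$
W_p=\sup_\ell\big(G_\ell(1-p/2)-G_\ell(p/2)\big).
$$

## 3 Representation Compared with Fair Lotteries

We first show that, up to a constant factor, $\rho_p(x)$ is the best expected cost that fairness permits for individual $x$.

**Theorem 1.** *Let $\mu$ be $\alpha$-convex with $\alpha\ge2$, and let $q\le k/2$. For every $x$ and every perfectly fair lottery $\mathcal A$,*

$$
\mathbb E_{P\sim\mathcal U_k}[c_q(x,P)]\le5\rho_p(x)\le40\,\mathbb E_{P\sim\mathcal A}[c_q(x,P)].
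$$

Uniform selection depends on neither $q$ nor the norm. The theorem therefore applies even if each individual has her own norm and her own $q\le k/2$.

**Lemma 1.** *For $0<u\le v<1$, we have $\rho_v(x)\le\frac{2h(v)}{u}\rho_u(x)$. If $v\le1/2$, then $\rho_v(x)\le\frac{4v}{u}\rho_u(x)$.*

*Proof.* Apply Fact 2 to $B(x,\rho_u(x))$ with $t=2h(v)/u$. Since $h(u)\ge u$, the dilated ball has mass at least $v$. For $v\le 1/2$, use $h(v)\le2v$. ∎

*Proof of Theorem 1.* The map $u\mapsto\rho_u(x)$ is the quantile function of $\|X-x\|$. Under uniform selection, $c_q(x,P)$ is thus distributed as $\rho_Z(x)$, where $Z$ is the $q$-th smallest of $k$ independent uniform variables on $(0,1)$. By Lemma 1 and monotonicity,

$$
\rho_Z(x)\le(1+2h(Z)/p)\,\rho_p(x).
$$

Since $Z\sim\mathrm{Beta}(q,k-q+1)$,

$$
\mathbb E[h(Z)]\le\mathbb E\Big[\frac Z{1-Z}\Big]=\frac q{k-q}\le2p.
$$

This proves the first inequality.

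For $\mathcal A$, fairness and Markov's inequality give $\Pr[c_q(x,P)\le s]\le\mu(B(x,s))/p$. Using Lemma 1 again,

$$
\mathbb E[c_q(x,P)]\ge\int_0^\infty\Big(1-\frac{\mu(B(x,s))}p\Big)_+ds=\int_0^1\rho_{up}(x)\,du\ge\int_0^1\frac u4\,\rho_p(x)\,du=\frac{\rho_p(x)}8.\qquad∎
$$

## 4 Representation Compared with the Optimal Panel

The optimal panel can give sparse regions far more than their share of seats. Our main theorem determines how much it gains by doing so.

**Theorem 2.** *Let $\mu$ be $\alpha$-convex with $\alpha>2$, in any dimension and norm, and let $q\le k/2$. Then $\mathrm{OPT}\asymp r$, and*

$$
\mathrm{cost}(\mathcal U_k)\;\asymp\;\inf_{\mathcal A\text{ perfectly fair}}\mathrm{cost}(\mathcal A)\;\asymp\;\mathrm{OPT}+pW_p .
$$

*The estimate $\mathrm{OPT}\asymp r$ also holds for $\alpha=2$.*

By Theorem 1, the cost of uniform selection is comparable to the mean of $\rho_p$. We will show that the optimum is comparable to its median, and then compare the mean with the median.

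The better-served half of the population occupies a convex set with small packing numbers. We symmetrize this set while keeping control of its packing numbers, and cover the remaining population by dilates. Away from one line, packing numbers decay quadratically, which makes the contributions of the dilates summable. Near the line, the costs add up to at most a constant times $p(r+W_p)$.

**Lemma 2.** $\mathrm{OPT}\ge r/128$.

*Proof.* Fix a panel $P$, put $s=r/32$, and let

$$
H=\{x:\rho_p(x)\ge r,\ c_q(x,P)\le s\}.
$$

For $x\in H$, Lemma 1 gives $\rho_{p/4}(x)\ge2s$, so $\mu(B(x,2s))\le p/4$. Any ball of radius $s$ that meets $H$ therefore has mass at most $p/4$. Hence

$$
q\,\mu(H)\le\sum_{y\in P}\mu(H\cap B(y,s))\le kp/4=q/4.
$$

A set of mass at least $1/2-1/4$ thus has cost greater than $s$. ∎

Call a set *$s$-separated* if its pairwise distances are strictly greater than $s$. For a compact set $C$, let $M(C,s)$ be the largest size of an $s$-separated subset. The balls of radius $s$ about a maximal such subset cover $C$.

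**Lemma 3.** *Let $C$ be compact and convex. Let $S\subseteq C$ be $a$-separated, and let $T\subseteq C$ be $b$-separated with diameter at most $D$. If $t\in(0,1)$ and $0<s\le\min\{tb,(1-t)a-tD\}$, then $|S||T|\le M(C,s)$.*

*Proof.* Consider the points $(1-t)x+ty\in C$ for $(x,y)\in S\times T$. Two distinct pairs with the same $x$ give points at distance greater than $tb$. Two pairs with different $x$ give points at distance greater than $(1-t)a-tD$. ∎

The next lemma removes the dependence on dimension.

**Lemma 4.** *For every nonempty compact convex set $A$, every norm and every $s>0$,*

$$
M(A-A,80s)\le M(A,s).
$$

*Proof.* We prove the equivalent statement $M(A-A,8s)\le M(A,s/10)$. Let $S\subseteq A-A$ be $8s$-separated. Let $N$ be a maximal $s$-separated subset of $A$, and $T$ a maximal $4s$-separated subset of $A$. For each $v\in S$, fix $a_v,b_v\in A$ with $v=a_v-b_v$.

Map $(v,z)\in S\times T$ to $N\times N$ by rounding each entry of

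$$
\Big(\frac{z+a_v}2,\ \frac{z+b_v}2\Big)\in A\times A
$$

to a point of $N$ within distance $s$. Suppose that $(v,z)$ and $(v',z')$ have the same image. Their corresponding unrounded entries are within $2s$ of each other. Subtracting the second entries from the first gives $\|v-v'\|\le8s$, so $v=v'$. The first entries now give $\|z-z'\|\le4s$, so $z=z'$. The map is injective, and $|S||T|\le|N|^2$.

The balls of radius $4s$ about $T$ cover $N$. One of them contains a subset $N'\subseteq N$ with $|N'|\ge|N|/|T|$. Therefore $|S|\le|N||N'|$. Both $N$ and $N'$ are $s$-separated, and $N'$ has diameter at most $8s$. Lemma 3 with $t=1/10$ gives $|N||N'|\le M(A,s/10)$. ∎

We next show that packing numbers decay quadratically until the scale at which the body looks like a segment.

**Lemma 5.** *Let $K=-K$ be a convex body. There are an axis $\ell$, a unit vector $e$ and a number $w\ge0$ such that, with $\pi(x)=x-\ell(x)e$:*

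1. *$\|\pi(x)\|\le2w$ for all $x\in K$;*
2. *$M(K,R)\le(96s/R)^2M(K,s)$ whenever $0<s\le R\le16w$.*

*Proof.* Choose $u\in K$ of maximum norm $D$ and put $e=u/D$. By the Hahn–Banach theorem, some axis satisfies $\ell(e)=1$. Choose $v\in K\cap\ker\ell$ of maximum norm $w$. For $x\in K$ we have $|\ell(x)|\le D$, so $\pi(x)\in2K\cap\ker\ell$. This proves part 1.

For part 2, we may assume $96s\le R\le16w$, since for $s\le R<96s$ monotonicity suffices. For $y=au+bv$, applying $\ell$ gives $|a|D\le\|y\|$, and then the triangle inequality gives $|b|w\le2\|y\|$. Thus $|a|+|b|\le3\|y\|/w$. It follows that $K$ contains the ball of radius $w/3$ in the plane spanned by $u$ and $v$.

Let $T$ be a maximal $2s$-separated subset of the ball of radius $R/48\le w/3$ in this plane. Comparing areas gives $|T|\ge(R/(96s))^2$, and $T$ has diameter at most $R/24$. Apply Lemma 3 with $t=1/2$ and with $S$ a largest $R$-separated subset of $K$. Since $R/2-R/48\ge s$, we obtain $M(K,R)|T|\le M(K,s)$. ∎

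The last lemma shows that the additional term is unavoidable. It uses a concavity property of quantile densities familiar from Bobkov [18].

**Lemma 6.** $\int\rho_p\,d\mu\ge pW_p/8$.

*Proof.* Fix an axis $\ell$ and write $G=G_\ell$. By Fact 1, the density of $\ell(X)$ is $f=V^{-(1+\alpha)}$, or $f=e^{-V}$, with $V$ convex. On $(0,1)$ we have $G'=1/(f\circ G)$.

Put $J=(f\circ G)^{\alpha/(1+\alpha)}$, where the exponent is one if $\alpha=\infty$. This function is locally Lipschitz, and almost everywhere its derivative is $-\alpha V'\circ G$, or $-V'\circ G$, respectively. Hence $J$ is positive and concave.

Let $p/2<u<1-p/2$ and $|v-u|\le p/2$. Concavity and positivity give

$$
J(v)\le\max\Big\{\frac vu,\frac{1-v}{1-u}\Big\}J(u)\le2J(u),
$$

so $G'(v)\ge G'(u)/4$. Both $G(u+p/2)-G(u)$ and $G(u)-G(u-p/2)$ are therefore at least $pG'(u)/8$. Since $\ell$ is 1-Lipschitz, $\ell(x)=G(u)$ implies $\rho_p(x)\ge pG'(u)/8$. Integrate over $u\in(p/2,1-p/2)$ and take the supremum over $\ell$. ∎

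*Proof of Theorem 2.* Write $\rho=\rho_p$ and $W=W_p$. Define

$$
A=\{x:\rho(x)\le r\}=\{x:\mu(B(x,r))\ge p\},\qquad K=A-A.
$$

The set $A$ is compact, has mass at least $1/2$, and is convex by Fact 1. In particular, $K$ is a symmetric convex body. Balls of radius $r$ about a $2r$-separated subset of $A$ are disjoint, so $M(A,2r)\le1/p$. With $s_0=160r$, Lemma 4 gives

$$
M(K,s_0)\le1/p.\tag{2}
$$

Take $\ell,e,w,\pi$ from Lemma 5. With $C_0=96\cdot160$,

$$
p\,M(K,R)\le(C_0r/R)^2\qquad(s_0\le R\le16w).\tag{3}
$$

The compact interval $\ell(A)$ has probability at least $1/2$ under $\ell(X)$, so it contains the unique median of $\ell(X)$. Translate the population so that $0\in A$ and this median is zero. This leaves $K$ unchanged and ensures that $A\subseteq K$ and $\rho(0)\le r$. Let $S_0=K$ and $S_j=2^jK\setminus2^{j-1}K$ for $j\ge1$. By (1),

$$
\mu(S_j)\lesssim2^{-\beta j}.\tag{4}
$$

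*Step 1: the optimal panel.* Let $m=\lfloor k/q\rfloor$, so that $m\ge2$ and $1/p\le2m$. For $\lambda\ge1$ and $R=16\lambda s_0$, we claim that either $K\subseteq B(0,R)$ or $M(K,R)\le m/\lambda$.

If the first alternative fails, $K$ contains a segment of length $R/2$. A maximal $2s_0$-separated subset of this segment has at least $R/(8s_0)=2\lambda$ points. Lemma 3 with $t=1/2$, together with (2), gives $2\lambda M(K,R)\le2m$. This proves the claim.

Apply it with $\lambda_j=8\cdot2^{j/2}$ and $R_j=16\lambda_js_0$ for $j\ge0$. Select the origin. Whenever the second alternative holds, also select a maximal $R_j$-separated subset of $K$, scaled by $2^j$. The number of selected points is at most

$$
1+m\sum_{j\ge0}\lambda_j^{-1}\le1+m/2\le m.
$$

Put $q$ panelists at each selected point and fill the other seats arbitrarily. Every individual in $S_j$ has cost at most $2^jR_j\lesssim2^{3j/2}r$. By (4) and $\beta\ge2$, we get $\mathrm{OPT}\lesssim r$. With Lemma 2, this proves $\mathrm{OPT}\asymp r$ for all $\alpha\ge2$.

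From now on, assume $\alpha>2$. Define the set of individuals near the line $\mathbb Re$ by

$$
\Omega=\{x:\rho(x)\ge8\|\pi(x)\|\}.
$$

*Step 2: individuals away from the line.* Fix $j\ge0$ and $R>0$, and let $E=\{x\in S_j\setminus\Omega:\rho(x)>2^jR\}$. We claim that

$$
\mu(E)\le(C_0r/R)^2.
$$

For $R<s_0$, the right side exceeds one. For $R>16w$, the set is empty, because $\rho(x)<8\|\pi(x)\|\le16w\,2^j$ on $S_j\setminus\Omega$. Otherwise, take a maximal $2^jR$-separated subset of $E$. It has at most $M(K,R)$ points. The balls of radius $2^jR$ about them cover $E$, and each has mass at most $p$. The claim follows from (3).

Integrating the claim gives

$$
\int_{S_j\setminus\Omega}\rho\,d\mu\le2^j\int_0^\infty\min\{\mu(S_j),(C_0r/R)^2\}\,dR=2^{j+1}C_0r\sqrt{\mu(S_j)}.
$$

By (4) and $\beta>2$, these terms are summable, and

$$
\int_{\mathbb R^d\setminus\Omega}\rho\,d\mu\lesssim r.\tag{5}
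$$

*Step 3: individuals near the line.* For $x\in\Omega$, we have $\rho(x)\le r+\|x\|\le r+|\ell(x)|+\rho(x)/8$. Hence

$$
\rho(x)\le\tfrac87\big(r+|\ell(x)|\big).\tag{6}
$$

Let $I=[G_\ell(p/2),G_\ell(1-p/2)]$. This interval contains zero and has length at most $W$. Put $\Omega_0=\Omega\cap\ell^{-1}(I)$. This set is closed, and it is bounded by (6) and the definition of $\Omega$.

Cover $\Omega_0$ greedily. At each step, choose an uncovered point $x_i$ maximizing $\rho$, and cover the open ball of radius $\rho(x_i)$ about it. The maximum exists because the uncovered set is compact. Distinct chosen points satisfy

$$
\|x_i-x_j\|\ge\max\{\rho(x_i),\rho(x_j)\}.
$$

Since $\rho$ is bounded away from zero on $\Omega_0$, the process terminates. Step $i$ covers mass at most $p$, and the newly covered points satisfy $\rho\le\rho(x_i)$. Therefore

$$
\int_{\Omega_0}\rho\,d\mu\le p\sum_i\rho(x_i).
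$$

The chosen points are also separated along the axis:

$$
|\ell(x_i)-\ell(x_j)|\ge\|x_i-x_j\|-\|\pi(x_i)\|-\|\pi(x_j)\|\ge\tfrac34\max\{\rho(x_i),\rho(x_j)\}.
$$

Sort them by $\ell$. Charge each radius except the last to the following gap, and bound the last by (6). This gives $\sum_i\rho(x_i)\le\frac43W+\frac87(r+W)$, so

$$
\int_{\Omega_0}\rho\,d\mu\lesssim p(r+W).\tag{7}
$$

Finally, let $Y=\ell(X)$. We have $\Pr[Y\notin I]=p$ and $\Pr[|Y|>W]\le p$. Applying (1) to $Y$ yields

$$
\mathbb E\big[|Y|\mathbf 1_{Y\notin I}\big]\le pW+\int_W^\infty\Pr[|Y|>s]\,ds\lesssim pW.
$$

By (6), the integral of $\rho$ over $\Omega\setminus\Omega_0$ is also $\lesssim p(r+W)$. Combining this with (5) and (7),

$$
\int\rho_p\,d\mu\lesssim r+pW_p.\tag{8}
$$

*Step 4: conclusion.* Theorem 1, Lemma 2 and (8) give $\mathrm{cost}(\mathcal U_k)\lesssim\mathrm{OPT}+pW_p$. Conversely, every lottery costs at least OPT. Every perfectly fair lottery costs at least $pW_p/64$ by Theorem 1 and Lemma 6. ∎

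## 5 Worst-Case Representation in Convex Populations

We now bound the additional term. Define

$$
\sigma_1=\min_z\mathbb E\|X-z\|,\qquad\sigma_2=\inf_{\text{affine lines }F}\mathbb E[\operatorname{dist}(X,F)].
$$

The *elongation* of the population is $\kappa=\sigma_1/\sigma_2\ge1$, with $\kappa=\infty$ when $d=1$. Set

$$
\Lambda=L\big(2\min\{k/q,\kappa^2\}\big).
$$

For log-concave populations, $\Lambda\asymp\ln(2\min\{k/q,\kappa\})$.

**Theorem 3.** *Let $\mu$ be $\alpha$-convex with $\alpha>2$, and let $q\le k/2$.*

1. *We have $\mathsf{repr}_q(\mathcal U_k;\mu)\gtrsim1/\Lambda$.*
2. *If $\mu$ is log-concave and $k/q\ge\kappa^3$, then $\mathsf{repr}_q(\mathcal U_k;\mu)\gtrsim1$.*
3. *Suppose the norm is Euclidean and $d\ge2$. If the first principal component explains a fraction $\theta$ of the variance, then $\kappa^2\lesssim1/(1-\theta)$.*

*Proof.* On every axis, the image of a ball of mass $1-p/2$ contains both quantiles in the definition of $W_p$. Hence $W_p\le2\rho_{1-p/2}(x)$ for every $x$.

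We apply Lemma 1 twice. First take a point with $\rho_p(x)\le r$. Then take a minimizer $z$ in the definition of $\sigma_1$, for which $\rho_{1/2}(z)\le2\sigma_1$ by Markov's inequality. This gives

$$
pW_p\le4L(2/p)\,r,\qquad W_p\le16L(2/p)\,\sigma_1.\tag{9}
$$

In the notation of the proof of Theorem 2, Lemma 5 and (4) imply

$$
\sigma_2\le\mathbb E\|\pi(X)\|\le\sum_j2^{j+1}w\,\mu(S_j)\lesssim w.
$$

Also $w\le C_0r/\sqrt p$. This is immediate if $w<s_0$, and otherwise it follows from (3) with $R=w$, since $M(K,w)\ge1$. Thus $\sigma_1\lesssim\kappa r/\sqrt p$, and (8) and (9) give

$$
\int\rho_p\,d\mu\lesssim\big(1+L(2/p)\min\{1,\kappa\sqrt p\}\big)\,r.\tag{10}
$$

For $z\ge y\ge2$,

$$
L(z)=L(y)+y^{1/\alpha}L(z/y)\lesssim L(y)\sqrt{z/y},
$$

because $y^{1/\alpha}\lesssim L(y)$ and $L(t)\le2\sqrt t$. When $1/p>\kappa^2$, use this with $z=2/p$ and $y=2\kappa^2$. Since $\Lambda\ge\ln2$, in all cases (10) yields

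$$
\int\rho_p\,d\mu\lesssim\Lambda r.\tag{11}
$$

Part 1 follows from Theorem 1 and Lemma 2. Under the assumptions of part 2, $\kappa\sqrt p\,\ln(2/p)\le p^{1/6}\ln(2/p)\lesssim1$, so (10) proves that part.

For part 3, let $\Sigma$ be the covariance matrix, which exists by (1). Then $\sigma_1^2\le\operatorname{tr}\Sigma$. Fix an affine line $F$ and project orthogonally along it. The projected population is $\alpha$-convex, and the ball of radius $2\mathbb E[\operatorname{dist}(X,F)]$ about the image of $F$ has mass at least $1/2$. Integrating (1), with $\beta>2$, gives

$$
\big(\mathbb E[\operatorname{dist}(X,F)]\big)^2\gtrsim\mathbb E[\operatorname{dist}(X,F)^2]\ge(1-\theta)\operatorname{tr}\Sigma.
$$

Take the infimum over $F$. ∎

The next theorem shows that the dependence on $k/q$, the log-concave dependence on $\kappa$, and the restriction $\alpha>2$ cannot be improved.

**Theorem 4.**

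1. *For every $\alpha>2$, there is an $\alpha$-convex population on the line on which every perfectly fair lottery has representation $\lesssim1/L(2k/q)$, for all $q\le k/2$.*
2. *There are log-concave populations in the Euclidean plane with arbitrarily large $\kappa$ on which, for suitable $k$ and $q\le k/2$, every perfectly fair lottery has representation $\lesssim1/\ln(2\kappa)$.*
3. *There is a 2-convex population in the Euclidean plane for which $\mathrm{cost}(\mathcal U_k)\gtrsim(\mathrm{OPT}+pW_p)\ln k$ when $q=1$ and $k$ is large.*

*Proof.* For part 1, let $X=h(U)$ with $U$ uniform on $(0,1)$. Its density on $[0,\infty)$ is $(1+x/\alpha)^{-\alpha-1}$, or $e^{-x}$ when $\alpha=\infty$. Every $u\le1/2$ belongs to a subinterval of $[0,1/2]$ of length $p$, and $h'\le4$ there. So $r\le4p$, and $\mathrm{OPT}\lesssim p$. Convexity of $h$ gives

$$
W_p=h(1-p/2)-h(p/2)\ge\tfrac23L(2/p).
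$$

Now apply Theorem 2.

For part 2, take the product of the exponential distribution and the uniform distribution on $[0,p]$. Placing the panel from part 1 on the horizontal axis gives $\mathrm{OPT}\lesssim p$, and still $W_p\ge\frac23\ln(2/p)$. Every perfectly fair lottery thus has representation $\lesssim1/\ln(2/p)$. Finally, $\kappa\gtrsim1/p$ because $\sigma_1\gtrsim1$ and $\sigma_2\le p$, while $\kappa\lesssim1/p$ by part 3 of Theorem 3.

For part 3, take density proportional to $(1+\|x\|)^{-4}$. It is bounded below on each fixed disc, so $\mathrm{OPT}\asymp r\lesssim\sqrt p$ for small $p$. Since $\Pr[\|X\|>t]\lesssim t^{-2}$, also $pW_p\lesssim\sqrt p$.

Suppose $1\le\|x\|\le p^{-1/2}$. The density on $B(x,\|x\|/2)$ is $\lesssim\|x\|^{-4}$, so

$$
\rho_p(x)\gtrsim\min\{\|x\|,\sqrt p\,\|x\|^2\}=\sqrt p\,\|x\|^2.
$$

Theorem 1 and polar coordinates give $\mathrm{cost}(\mathcal U_k)\gtrsim\sqrt p\int_1^{p^{-1/2}}dt/t\asymp\sqrt p\,\ln k$. ∎

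## 6 Representation in Finite and Polarized Populations

The model of [1] has a finite population $N$. Panels are $k$-element subsets, uniform selection samples without replacement, and the social cost $\mathrm{SC}_q^N$ is the sum of individual costs. Our guarantee transfers once the population is a constant factor larger than the panel, regardless of dimension.

**Theorem 5.** *Let $N$ consist of $n\ge8k$ independent draws from an $\alpha$-convex population with $\alpha>2$, and let $q\le k/2$. Then*

$$
\mathbb E_N\,\mathbb E_{P\sim\mathcal U_k}\big[\mathrm{SC}_q^N(P)\big]\lesssim\Lambda\cdot\mathbb E_N\Big[\min_{P\subseteq N,\ |P|=k}\mathrm{SC}_q^N(P)\Big].
$$

*Proof.* Condition on the indices selected. An unselected individual sees $k$ draws independent of her own position. For a selected individual, replacing her own seat by a fresh draw can only increase her cost. By Theorem 1 and (11), the left side is $\lesssim n\Lambda r$.

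Put $s=r/256$. Call an individual *isolated* if at most $np/8$ others lie within distance $2s$ of her. If her position satisfies $\rho_p(x)\ge r$, Lemma 1 gives $\mu(B(x,2s))\le p/32$. By Markov's inequality, she is then isolated with probability at least $3/4$. The number $Z$ of isolated individuals therefore satisfies $\mathbb E[Z]\ge3n/8$.

Fix $N$ and any panel $P$. Let $H$ consist of the isolated individuals outside $P$ whose cost is at most $s$. Suppose a panelist $y$ is within $s$ of some $i\in H$. Then $y$, and all other members of $H$ within $s$ of $y$, are within $2s$ of $i$. So $y$ is within $s$ of at most $np/8$ members of $H$.

It follows that $q|H|\le knp/8$, or $|H|\le n/8$. Every panel thus costs at least $s(Z-n/8-k)\ge s(Z-n/4)$. The expected optimum is at least $sn/8=nr/2048$. ∎

A polarized population may consist of several well-separated groups. If each group is large enough, the distances between groups enter the guarantee only through an exponentially small term.

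**Theorem 6.** *Let $\mu=\sum_a\gamma_a\mu_a$, where each $\mu_a$ is $\alpha$-convex with $\alpha>2$ and each weight $\gamma_a$ is at least $\gamma>0$. Let $\Lambda^*$ be the largest value of $\Lambda$ among the groups. Let $\Delta=\max_{a,b}\mathbb E\|X_a-X_b'\|$ for independent $X_a\sim\mu_a$ and $X_b'\sim\mu_b$. If $q\le\gamma k/4$, then*

$$
\mathrm{cost}(\mathcal U_k)\lesssim\frac{\Lambda^*}\gamma\,\mathrm{OPT}+\Delta e^{-\gamma k/8}.
$$

*Proof.* Draw the panelists' group labels first, and consider a random individual $x$ from group $a$. By the Chernoff bound, her group receives $k_a\ge\gamma k/2$ seats except with probability at most $e^{-\gamma k/8}$.

When it does, $q/k_a\le2p/\gamma\le1/2$. Theorem 1 and Lemma 1, applied to $\mu_a$, bound her conditional expected cost by $(40/\gamma)\rho_p^{\mu_a}(x)$. By (11) and Lemma 2, the average of this bound over her group is $\lesssim(\Lambda^*/\gamma)\mathrm{OPT}(\mu_a)$.

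Otherwise, use $c_q(x,P)\le\frac2k\sum_{y\in P}\|x-y\|$. Its conditional expectation given the labels is at most $2\Delta$. Average over groups and use $\sum_a\gamma_a\mathrm{OPT}(\mu_a)\le\mathrm{OPT}(\mu)$. ∎

## 7 Discussion

In a log-concave population with $q\le k/2$, knowing the metric can improve a perfectly fair lottery by only a constant factor. Abandoning fairness can do more only when the population is close to a line, and even then the gain is logarithmic. Within this class, the tension between fairness and representation found in [1] largely disappears.

The constants in Theorem 2 are large, and we have not tried to optimize them. Our assumptions also exclude the categorical features used in the experiments of [1], so the theorems do not predict the numerical ratios observed there. Sharp constants and an analogue for discrete features remain open.

For $q=1$, Theorem 2 is also a statement about clustering. For a log-concave measure in any finite-dimensional normed space, the optimal $k$-median cost is comparable to the median of $\rho_{1/k}(X)$. Taking $k$ independent samples as centers attains this cost in expectation, up to a constant factor and the term $W_{1/k}/k$. It would be interesting to find the corresponding formula for objectives that give more weight to poorly represented individuals.

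## References

[1] S. Ebadian, G. Kehne, E. Micha, A. D. Procaccia, and N. Shah. Is sortition both representative and fair? *NeurIPS*, 2022.

[2] A. Caplin and B. Nalebuff. Aggregation and social choice: A mean voter theorem. *Econometrica*, 59(1):1–23, 1991.

[3] I. Caragiannis, N. Shah, and A. A. Voudouris. The metric distortion of multiwinner voting. *Artificial Intelligence*, 313:103802, 2022.

[4] S. Ebadian and E. Micha. Boosting sortition via proportional representation. arXiv:2406.00913.

[5] I. Caragiannis, E. Micha, and J. Peters. Can a few decide for many? The metric distortion of sortition. arXiv:2406.02400.

[6] J. Brustle, S. Fioravanti, T. Ponitka, and J. Vollen. The panel complexity of sortition: Is 12 angry men enough? arXiv:2504.20508.

[7] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[8] P. Cohort. Limit theorems for random normalized distortion. *Annals of Applied Probability*, 14(1), 2004.

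[9] S. Dereich and M. Lifshits. Probabilities of randomly centered small balls and quantization in Banach spaces. *Annals of Probability*, 33(4), 2005.

[10] L. Pronzato and A. Zhigljavsky. Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772.

[11] M. T. Boedihardjo. Optimality of empirical measures as quantizers. arXiv:2508.02615.

[12] C. Borell. Convex set functions in $d$-space. *Periodica Mathematica Hungarica*, 6:111–136, 1975.

[13] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4(4):359–412, 1993.

[14] O. Guédon. Kahane–Khinchine type inequalities for negative exponent. *Mathematika*, 46(1):165–173, 1999.

[15] C. Jung, S. Kannan, and N. Lutz. Service in your neighborhood: Fairness in center location. *FORC*, 2020.

[16] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 8:220–233, 1957.

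[17] M. Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electronic Journal of Probability*, 14, 2009. Equation numbers refer to arXiv:0807.0080.

[18] S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability*, 24(1):35–48, 1996.
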